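# How Much Depth Can Noise Replace in Generative Distributional Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network of fixed depth can exploit only a limited amount of smoothness. A conditional generator also receives noise, and only the law of its output has to be right. We determine how much depth this freedom saves. Suppose that there are $p$ covariates, that the conditional distribution function is Lipschitz in the response, and that the conditional quantile function is a hierarchical composition with smoothness index $\gamma>1$. With one uniform noise variable, the standard approximation rate requires depth $\gamma+O(1)$. With unrestricted noise, the least depth is
$$\frac{2(p-2)_+}{3p}\,\gamma+O(1).$$
Thus one fixed depth serves every smoothness level exactly when $p\le2$. Polylogarithmically many random bits at the input attain this depth, and the lower bound holds even for noise in every layer and for random weights. More generally, if the density behaves like the distance to the edge of its support raised to the power $a-1$, the critical dimension is $2a$. The construction yields convergence rates for the energy loss estimator at these depths.

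## 1 Introduction

Deep ReLU networks adapt to unknown compositional structure in nonparametric regression (Kohler and Langer, 2021). Adapting to smoothness, however, costs depth. A network with $L$ hidden layers of width $N$ is piecewise affine, and for fixed $L$ it cannot approximate a curved function at a rate better than $N^{-2L}$ (Yarotsky, 2017; Petersen and Voigtlaender, 2018). The usual rate $N^{-2\gamma}$ for functions of smoothness index $\gamma$ therefore requires $L\ge\gamma$.

Generative distributional regression fits a network $g(x,U)$, with random input $U$, to the law of $Y$ given $X=x$. Chai, Fan and Gu (2026), hereafter CFG, obtain rates for this method by making $g$ approximate the conditional quantile function. Their argument uses a single noise coordinate. They suggest that more coordinates may add flexibility, report a benefit in one of their simulation models, and describe an architecture with fresh noise in every layer. None of these options affects their rates.

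Pointwise approximation is more than a generator needs, since errors at different values of $U$ can cancel in distribution. This raises the question of whether noise can do the work of depth.

We answer it for the model of CFG and for a family of extensions. The answer is governed by a feature of their assumptions that is easy to overlook. A smooth quantile function forces the conditional density to jump at the edges of its support, and these edges can be curved functions of $x$. Our findings are as follows.

- **The value of a layer.** With enough noise, each layer contributes $3p/(p-2)$ to the attainable approximation exponent when $p\ge3$, compared with $2$ for scalar uniform noise. When $p\le2$, a fixed depth attains every exponent. For large $\gamma$ and $p\ge3$, our bounds determine the least depth to within eight layers.
- **The form of the noise.** The upper bound uses $O(\log^3N)$ fair bits at the input. The lower bound lets every weight depend on the noise in an arbitrary way.
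- **The source of the obstruction.** Softer edges raise the critical dimension from $2$ to $2a$. For positive compositional densities on a fixed interval, there is no obstruction in any dimension.

### 1.1 Related Works

**Energy loss regression.** The estimator is the engression method of Shen and Meinshausen (2025). Besides CFG, rates are proved by Huang, Xu and Zhu (2026), whose depth is at least quadratic in the Hölder exponent, and by Chen, Guo and Shen (2026), whose depth is of order $\log n$. These analyses approximate a fixed generator as a function, so they are subject to the $N^{-2L}$ barrier.

**Smoothness at constant depth.** Liu, Wang, Wu and Zhang (2026) show that smooth activations give arbitrary approximation order at constant depth, while ReLU does not. We keep the ReLU activation and determine when randomness has the same effect.

**Noise as a resource.** The closest earlier work is that of Bailey and Telgarsky (2018). For unconditional generation, they trade network size against noise dimension, prove lower bounds by counting affine pieces, and observe that summing many uniform inputs helps to generate a normal variable. Perekrestenko, Müller and Bölcskei (2020) and Yang, Li and Wang (2022) generate multivariate laws from scalar noise. Our obstruction comes from the covariates, so it has no counterpart in these problems. To our knowledge, both the threshold and the exponent are new.

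**Tools.** We borrow several devices: rejection sampling (von Neumann, 1951), polynomial coins as in Bernoulli factories (Keane and O'Brien, 1994), and a randomly chosen resolution level (Rhee and Glynn, 2015). Multiplication through binary digits appears in Liang and Srikant (2017), and tabulated Taylor coefficients in Lu, Shen, Yang and Zhang (2021). Our cells near the edge follow the parabolic scaling of curvelets (Candès and Donoho, 2004).

### 1.2 Organization and Notations

Section 2 defines the models, Section 3 describes the estimator and the sampler, and Section 4 states the results. The proofs are in the appendices.

**Notation.** We write $u_+=\max\{u,0\}$ and $|x|$ for the Euclidean norm. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the target law, the truncation level and the depth. They never depend on the width or the sample sizes.

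## 2 Setup

### 2.1 Compositional Conditional Laws

Write $\beta=r+s$ with $r\in\{0,1,\dots\}$ and $0<s\le1$. A function on $\mathbb R^t$ is *$\beta$-smooth* if its derivatives of order $r$ exist and are $s$-Hölder on bounded sets.

**Definition 1 (Hierarchical composition model).** A function belongs to $\mathcal H(l,\gamma)$ if it is computed by a finite tree of the following kind. The leaves are input coordinates. Each internal node applies a $\beta$-smooth function to its $t$ children, where $\beta/t\ge\gamma$. Every path from the root contains at most $l$ internal nodes.

**Condition 1.** The covariate $X$ has an arbitrary law on $[0,1)^p$, and $Y=G(X,\varepsilon)$, where:

(a) $\varepsilon\sim\mathrm{Beta}(a,a)$ is independent of $X$, for a real number $a\ge1$;

(b) $G\in\mathcal H(l,\gamma)$ with $\gamma>1$;

(c) $|G(x,\alpha)|\le M$ and $\partial_\alpha G(x,\alpha)\ge c_*>0$ on $[0,1]^{p+1}$.

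When $a=1$, $G$ is the conditional quantile function, and the derivative bound says that the conditional distribution function is Lipschitz in $y$. This is the model of CFG (Section 4.2) with $\gamma>1$. In general, the conditional probability of falling within distance $h$ of the edges $G(x,0)$ and $G(x,1)$ is of order $h^a$.

### 2.2 Stochastic Networks

Let $\mathcal G(L,N,\tilde d)$ be the class of fully connected ReLU networks $g(x,u)$ with $u\in\mathbb R^{\tilde d}$, with $L$ hidden layers of width $N$, and with output truncated to $[-M,M]$. The weights are unrestricted. Unless stated otherwise, the coordinates of the noise $U$ are i.i.d. from a fixed atomless law, or are fair signs.

For the lower bound we allow much more. A *randomized network* of depth $L$ and width $N$ is any measurable $g(x,U)$, with $U$ an arbitrary random element independent of $X$, such that $g(\cdot,u)\in\mathcal G(L,N,0)$ for every $u$. This covers input noise, the layerwise noise of CFG (Appendix E), dropout, and infinite ensembles.

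Put $F_g(x,y)=\mathbb P\{g(x,U)\le y\}$, and let $F^\star$ be the true conditional distribution function. As in CFG, the error is
$$\|F_g-F^\star\|_2^2=\mathbb E\int\{F_g(X,y)-F^\star(X,y)\}^2\,dy .$$

## 3 Method

### 3.1 The Energy Loss Estimator

Take i.i.d. observations $(X_i,Y_i)_{i\le n}$, integers $m_1\ge1$ and $m_2\ge2$, and independent noise draws $U_{b,i,k}$. Write $g_{b,i,k}=g(X_i,U_{b,i,k})$. The objective of CFG is
$$\mathsf R_{n,m}(g)=\frac1{nm_1}\sum_{b=1}^{m_1}\sum_{i=1}^n\Big\{\frac2{m_2}\sum_{k=1}^{m_2}|Y_i-g_{b,i,k}|-\frac{\sum_{k\ne k'}|g_{b,i,k}-g_{b,i,k'}|}{m_2(m_2-1)}\Big\}.$$
The estimator $\hat g$ minimizes it over $\mathcal G(L,N,\tilde d)$ to within $\delta_{\rm opt}$. We leave this procedure unchanged and exhibit a better generator inside the class.

### 3.2 Sampling by Guessing Digits

Here is an outline of the construction in Appendix A. A polynomial in numbers whose binary digits are known can be evaluated exactly in one layer. Depth is needed only to extract the digits of $x$, and $L$ layers locate $x$ to within about $N^{-L}$.

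Further digits can be guessed, and a guess can be checked at once. To place mass at distance $h$ from a curved edge, it is enough to know the tangent plane at a point within $\sqrt h$ of $x$. Coin flips then correct the remaining smooth discrepancy. When $\sqrt h<N^{-L}$, a guess finds such a point with probability about $(N^L\sqrt h)^p$. The mass to be placed is only $h^a$, so guessing works as long as
$$h^a\lesssim N^{pL}h^{p/2}.$$
If $p\le2a$, this holds at every scale. If $p>2a$, it holds down to $h=N^{-2pL/(p-2a)}$, and misplacing the remaining mass costs $h^{a+1/2}$. This suggests the exponent per layer
$$\kappa=\begin{cases}\dfrac{p(2a+1)}{p-2a},&p>2a,\\[2mm] \infty,&p\le2a.\end{cases}\tag{3.1}$$

## 4 Theoretical Analysis

### 4.1 Main Results

The first theorem shows that (3.1) is attained.

**Theorem 1.** *Assume Condition 1 and fix $L\ge4l+9$. There is a constant $C$ such that, for all large $N$ and all $\tilde d\ge C\log^3N$,*
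$$\inf_{g\in\mathcal G(L,N,\tilde d)}\|F_g-F^\star\|_2\le C\Big(\frac N{\log^3N}\Big)^{-\min\{2\gamma,\ \kappa(L-8)\}}.$$

The second shows that no use of randomness gives a larger exponent per layer.

**Theorem 2.** *Let $p>2a$. Let $X$ be uniform on $[0,1)^p$ and $Y=|X|^2+\varepsilon$, with $\varepsilon\sim\mathrm{Beta}(a,a)$ independent of $X$. There is a constant $C$, depending only on $(p,a)$, such that every randomized network of depth $L\ge1$ and width $N\ge1$ satisfies*
$$\|F_g-F^\star\|_2\ge(CN)^{-\kappa L}.$$

With $M\ge p+1$, this example satisfies Condition 1 for every $l\ge1$ and every $\gamma>1$. For fixed $(p,a,l,\gamma)$, let $L^\star$ be the least depth at which every law satisfying Condition 1 can be approximated with error at most $N^{-2\gamma+o(1)}$. The two theorems give the following.

**Corollary 1.** *Whether one uses input noise of dimension $O(\log^3N)$ or arbitrary randomized networks,*
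$$\Big\lceil\frac{2(p-2a)_+}{p(2a+1)}\,\gamma\Big\rceil\le L^\star\le\max\Big\{4l+9,\ \Big\lceil\frac{2(p-2a)_+}{p(2a+1)}\,\gamma\Big\rceil+8\Big\}.$$
*In particular, $L^\star$ stays bounded as $\gamma\to\infty$ if and only if $p\le2a$.*

**Remark 1.** The example in Theorem 2 is additive. Compositional structure removes the ambient dimension from the rate $N^{-2\gamma}$, but the ambient dimension still decides how much depth noise can save.

### 4.2 Two Comparisons

The baseline with one noise variable is as follows. Its lower bound is the classical argument of counting pieces.

**Proposition 1.** *Let $\tilde d=1$ and let $U$ be uniform on $[0,1)$. Under Condition 1 with $a=1$, for fixed $L\ge4l$, the approximation error is $O\big((N/\log N)^{-2\min\{\gamma,L-1\}}\big)$. There is a law satisfying this condition for all $(l,\gamma)$ whose approximation error is $\gtrsim N^{-2L}$ for every fixed $L$.*

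For the model of CFG we obtain the following table. The last row is exact up to a term that is bounded in $\gamma$.

| Noise | one uniform | unrestricted | unrestricted | unrestricted | unrestricted |
|---|---|---|---|---|---|
| Covariates | any $p$ | $p\le2$ | $p=3$ | $p=4$ | any $p\ge3$ |
| Exponent per layer | $2$ | $\infty$ | $9$ | $6$ | $3p/(p-2)$ |
| Least depth | $\gamma$ | bounded | $2\gamma/9$ | $\gamma/3$ | $2(p-2)\gamma/(3p)$ |

Noise therefore always saves at least a third of the depth, to leading order. The dependence on $p$ disappears when the edges do not move.

**Proposition 2.** *Let $X\in[0,1)^p$ and $Y\in[0,1]$, and take $M\ge1$. Suppose that the conditional density agrees on $[0,1]^{p+1}$ with a function in $\mathcal H(l,\gamma)$, $\gamma>1$, that is positive there. Then for every $p$, the conclusion of Theorem 1 holds with $\kappa=\infty$.*

### 4.3 Application to Estimation

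**Corollary 2.** *Assume Condition 1, fix $L\ge4l+9$, and put $\bar\gamma=\min\{\gamma,\kappa(L-8)/2\}$. Take $N\asymp n^{1/(4\bar\gamma+2)}\log^3n$, $C\log^3N\le\tilde d\le N$ and $m_1m_2\ge n^{2\bar\gamma/(2\bar\gamma+1)}$. Then*
$$\mathbb E\|F_{\hat g}-F^\star\|_2^2\lesssim n^{-2\bar\gamma/(2\bar\gamma+1)}\log^8n+\delta_{\rm opt}.$$

Thus the estimator attains the rate $n^{-2\gamma/(2\gamma+1)}$ of CFG, up to logarithms, at the depth in the upper bound of Corollary 1.

**Remark 2.** The rate statement of CFG prescribes only the product $NL$, subject to $L\ge3$. At fixed depth, their choice is $N=n^{1/(4\gamma+2)+o(1)}$. For the law in Theorem 2, every network of that size has squared error at least $n^{-\kappa L/(2\gamma+1)-o(1)}$. For $p\ge3$ their statement therefore needs $L\ge2(p-2)\gamma/(3p)$, whatever noise is used.

**Remark 3.** Our upper bounds are asymptotic in the width and allow large weights. They concern approximation and empirical risk minimization. We do not claim that gradient descent finds the generator constructed here.

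## References

- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*. arXiv:1810.11158.
- Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.
- Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.
- Candès, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57.
- Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.
- Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
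- Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.
- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.
- Liang, S. and Srikant, R. (2017). Why deep neural networks for function approximation? *ICLR*.
- Liu, Y., Wang, Z., Wu, L. and Zhang, S. (2026). Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.
- Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53.
- Perekrestenko, D., Müller, S. and Bölcskei, H. (2020). Constructive universal high-dimensional distribution generation through deep ReLU networks. arXiv:2006.16664.
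- Petersen, P. and Voigtlaender, F. (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* 108.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *J. R. Stat. Soc. B* 87.
- von Neumann, J. (1951). Various techniques used in connection with random digits. *Natl. Bur. Stand. Appl. Math. Ser.* 12.
- Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. arXiv:2101.12353.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

# Appendices

## A Proof of Theorem 1

Throughout, $K=2^b$ is a large power of two. We build a network of width $O(K\log^3K)$.

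### A.1 Gated Networks

A *gate* computes $u\,\mathbf 1\{v>0\}$, where $u$ and $v$ are affine functions of the previous layer. For fixed $(u,v)$ and all sufficiently large $\Lambda$,
$$u\,\mathbf 1\{v>0\}=(\Lambda^2v-\Lambda+u)_+-(\Lambda^2v-\Lambda)_+ .$$
Making this replacement in a gated network $g$ gives a ReLU network $g_\Lambda$ of the same depth and twice the width. By induction over the layers, $g_\Lambda=g$ at each fixed input once $\Lambda$ is large. After truncation, dominated convergence gives $\|F_{g_\Lambda}-F_g\|_2\to0$. Bailey and Telgarsky (2018) use a similar reduction. Truncation cannot increase the distance to $F^\star$, so it suffices to construct a gated network.

Call a quantity *available* if it is an affine function of the current layer. One gate carries it to the next layer. Call a quantity *digital* if it is a real polynomial of degree $O(1)$ in $O(\log K)$ available bits. Each of the following operations takes one layer of width $O(K)$.

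1. **Digit extraction.** Thresholds find which of $O(K)$ given intervals contains an available number. Every function of that interval becomes available. In particular, we obtain the next $b$ binary digits of a number in $[0,1)$, and the remainder.
2. **Exact arithmetic.** If $D_0,\dots,D_r$ are digital, $z_1,\dots,z_r$ are available and $r=O(1)$, then $D_0+\sum_iD_iz_i$ can be computed exactly. Indeed, there are $(\log K)^{O(1)}=o(K)$ monomials. Each is a conjunction of bits, which one gate can test.
3. **Approximate arithmetic.** A fixed polynomial in $O(1)$ bounded available numbers can be computed to within $O(K^{-2})$. Write it as a linear combination of powers of affine functions, and interpolate each power linearly at $K$ knots.

### A.2 Local Polynomials

**Lemma A.1.** *Let $h\in\mathcal H(l,\gamma)$ with $\gamma>1$, and let $\mathcal C$ be a fixed cube. There are a polynomial $P(\theta,z)$, independent of $K$, and a gated network of depth $4l-1$ and width $O(K\log K)$ with the following property. On input $z\in\mathcal C$, the network produces the $O(\log K)$ binary digits of a bounded vector $\theta=\theta(z)$ of fixed dimension. Uniformly over $z\in\mathcal C$ and $|z'-z|\le K^{-2}$,*
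$$|P(\theta,z')-h(z')|\lesssim K^{-2\gamma},\qquad|\nabla_zP(\theta,z')-\nabla h(z')|=o(1).$$

*Proof.* Lowering the smoothness if necessary, assume that a node with $t$ children has $\beta=\gamma t>1$. We work up the tree. At a given node, suppose that the values of its children at $z$ are available to within $O(K^{-2})$.

Put $k=\lceil K^{1/t}\rceil$. Divide a fixed cube containing all these approximate inputs into $k^{2t}$ equal cells. Label the cells by $(i_1,i_2)$, where $i_1$ encodes the leading base-$k$ digits of the $t$ coordinates and $i_2$ encodes the second digits. Each label is an integer taking $O(K)$ values.

The first layer extracts the leading digits. The second extracts the second digits and forms the indicators of the values of $i_1$. For any table $T$, the third layer computes
$$T(i_1,i_2)=\sum_{i}\mathbf 1\{i_2=i\}\sum_{i'}T(i',i)\mathbf 1\{i_1=i'\}$$
with two gates for each $i$. We use $O(\log K)$ binary tables. They store the coefficients, in the monomial basis and rounded to within $K^{-2\gamma}$, of the node's Taylor polynomial at the centre of the cell.

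Within distance $O(K^{-2/t})$ of that centre, the stored polynomial approximates the node function to within $O(K^{-2\beta/t})=O(K^{-2\gamma})$. It approximates the gradient to within $O(K^{-2(\beta-1)/t})=o(1)$. A fourth layer evaluates it by operation 3, which gives the value of the node to within $O(K^{-2})$ and continues the induction. The root does not need this fourth layer.

Let $\theta$ collect all stored coefficients, and let $P$ be the composition of the node polynomials. When $|z'-z|\le K^{-2}$, the true inputs of each node at $z'$ lie within $O(K^{-2/t})$ of the selected centre. The polynomials have bounded coefficients, so both estimates pass up the tree by the chain rule. ∎

### A.3 Coins with a Smooth Bias

Call a nonnegative $C^\infty$ function $w$ on an open set *tame* if, for every multi-index $\nu$ and every $\epsilon\in(0,1)$, we have $|\partial^\nu w|\le Cw^{1-\epsilon}$ on compact subsets. The constant may depend on $\nu$, $\epsilon$ and the subset.

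Tameness is a local property. It is preserved by products and by precomposition with smooth maps. Positive smooth functions are tame, and so is $e^{-1/t}\mathbf 1\{t>0\}$.

**Lemma A.2.** *Let $w$ be tame on $\mathbb R^d$, with $w\le1/2$ on a fixed cube $\mathcal C$, and fix $S>0$. A gated network of depth $4$ and width $O(K)$, using $O(\log K)$ fair bits, maps each $z\in\mathcal C$ to a bit with mean $w(z)+O(K^{-S})$, uniformly in $z$.*

*Proof.* Fix an integer $s\ge\max\{2,dS\}$. Divide $\mathcal C$ into at most $K$ cubes of side $\rho\asymp K^{-1/d}$. The first layer finds the cube containing $z$, and so writes $z=z_0+\rho v$ with $v\in[0,1]^d$.

The second layer reads the binary digits of
$$c_\nu=\rho^{|\nu|}\partial^\nu w(z_0)/\nu!,\qquad|\nu|<s,$$
rounded to within $K^{-S}$. It also forms $B_{i,k}=\mathbf 1\{W_{i,k}<v_i\}$ for $i\le d$ and $k\le s$. Here the $W_{i,k}$, and $W_0$ below, are independent and uniform on a dyadic grid in $[0,1)$ with mesh of order $K^{-S}$. The third layer computes the digital quantity
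$$\hat w=\sum_{|\nu|<s}c_\nu\prod_{i\le d}\prod_{k\le\nu_i}B_{i,k}.$$
The fourth returns $\mathbf 1\{W_0<\hat w\}$.

Rounding and discretization change the mean of the output by $O(K^{-S})$, so we may ignore them. The mean is then the expectation of $\hat w$ clipped to $[0,1]$. Taylor's theorem gives $\mathbb E\hat w=w(z)+O(\rho^s)$, and tameness gives
$$|\hat w-w(z_0)|\le C\rho\,w(z_0)^{1-1/s}.$$
Hence $\hat w\le1$ for large $K$. Also, $\hat w<0$ forces $w(z_0)<(C\rho)^s$, and then $|\hat w|\lesssim\rho^s$. Clipping therefore changes the mean by $O(\rho^s)=O(K^{-S})$. ∎

### A.4 Decomposing the Latent Law

Let $\chi_0(t)=\exp\{-1/(4/9-t^2)\}\mathbf 1\{|t|<2/3\}$ and $\chi=\chi_0/\sum_{k\in\mathbb Z}\chi_0(\cdot-k)$. The function $\chi$ is even and tame, and its integer translates sum to one. Define
$$r(v)=\frac{(1-v)^{a-1}\chi(v)}{\mathrm B(a,a)},\qquad\varphi(u)=u^{a-1}\chi(\log_4u),$$
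extended by zero to $v\ge1$ and $u\le0$. Both are tame on $\mathbb R$, and $\varphi$ is supported in $(1/3,3)$. The density of $\varepsilon$ is $\alpha^{a-1}r(\alpha)+(1-\alpha)^{a-1}r(1-\alpha)$. Moreover, for $0<v<1$,
$$v^{a-1}=\sum_{j\ge0}4^{-j(a-1)}\varphi(4^jv).$$

A *window* is a triple $(j,\eta,k)$ with level $j\ge0$, side $\eta\in\{-1,1\}$ and position $0\le k<4K^2$. Attach to it
$$\delta=2^{-j}/K,\qquad\tau=\delta^2,\qquad c=\tfrac{1-\eta}2+\eta\tau k,$$
$$\psi(t)=\chi(t)\,\varphi(u)\,r(4^{-j}u),\quad\text{where }u=(k+\eta t)/K^2 .$$
If $\psi\not\equiv0$ and $K$ is large, then $[c-\tau,c+\tau]\subset(0,1)$. Insert $\sum_k\chi(v/\tau-k)=1$ at each level and substitute $v=\tau(k+\eta t)$. For bounded measurable $f$, this gives
$$\mathbb Ef(\varepsilon)=K^{-2}\sum_{j,\eta,k}4^{-ja}\int\psi(t)f(c+\tau t)\,dt.\tag{A.1}$$
Level $j$ has total mass $\mu_j=2\cdot4^{-ja}\int\varphi(u)r(4^{-j}u)\,du$, which is of order $4^{-ja}$ for $j\ge1$. This mass is split equally between the two sides and lies within $4^{1-j}$ of the endpoints.

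Put $D=L-8$ and $e_j=(j-Db)_+$. Let $J=\lfloor pDb/(p-2a)\rfloor$ if $p>2a$, and $J=\lceil\gamma b\rceil$ otherwise. In both cases $J\asymp\log K$, and
$$2^{pe_j}4^{-ja}\le1\quad(j\le J),\qquad2^{-J(2a+1)}\lesssim K^{-\min\{2\gamma,\kappa D\}}.\tag{A.2}$$

We move the mass of all finer levels to level $J$. Set $\lambda_j=1$ for $j<J$, $\lambda_j=0$ for $j>J$, and $\lambda_J=\sum_{j\ge J}\mu_j/\mu_J$. Then $1\le\lambda_J=O(1)$. Inserting the factors $\lambda_j$ in (A.1) defines the law of a variable $\tilde\varepsilon$ with bounded density.

The distribution functions of $\tilde\varepsilon$ and $\varepsilon$ agree except within $4^{1-J}$ of the endpoints, where they differ by $O(4^{-Ja})$. Let $\tilde F(x,\cdot)$ be the distribution function of $G(x,\tilde\varepsilon)$. Since $\partial_\alpha G$ is bounded above and below, $\tilde F$ is uniformly Lipschitz in $y$, and
$$\|\tilde F-F^\star\|_2\lesssim2^{-J(2a+1)}.\tag{A.3}$$

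### A.5 One Trial of the Sampler

Fix $x$ and put $S=2\gamma+1$. Let $J'$ be a power of two with $J<J'\le2J$. Draw a window uniformly from the $8J'K^2$ windows with $j<J'$. Apply Lemma A.1 to $G$ at the point $(x,c)$, which lies in a fixed cube, and obtain $\theta$.

**The guess.** The network extracts the first $(D+1)b$ binary digits of each coordinate of $x$. Extend them by fresh fair bits, keep the first $b+j$ digits, and call the resulting point $\xi$. Exactly $e_j$ digits of each coordinate are guessed. Put $\zeta=(x-\xi)/\delta$. The guess is correct if and only if $\zeta\in[0,1)^p$, and this has probability exactly $2^{-pe_j}$.

**The tangent plane.** Define
$$A=P(\theta,\xi,c)+\nabla_xP(\theta,\xi,c)\cdot(x-\xi),$$
$$\Gamma(t)=\delta^{-2}\big\{P(\theta,\xi+\delta\zeta,c+\delta^2t)-P(\theta,\xi,c)-\delta\,\nabla_xP(\theta,\xi,c)\cdot\zeta\big\}.$$
As a polynomial, the expression in braces is divisible by $\delta^2$. Hence $\Gamma$ is a polynomial in $(t,\theta,\xi,\zeta,c,\delta)$ that does not depend on $K$. By construction,
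$$A+\tau\Gamma(t)=P(\theta,x,c+\tau t).\tag{A.4}$$
If $\psi\not\equiv0$, then Lemma A.1 and $\tau\le K^{-2}$ give $\Gamma'\ge c_*/2$ on $[-1,1]$ for large $K$.

**The weight.** Let $\omega=(\theta,\xi,\zeta,c,\delta,k/K^2,\eta/K^2,4^{-j})$. When the guess is correct, $\omega$ lies in a fixed compact cube. Regard its entries as free variables. Then $\Gamma$ and $\psi$ are fixed functions of $(\omega,t)$, and $\psi$ is tame.

On the open set $O=\{\omega:\min_{[-1,1]}\Gamma'>0\}$, define
$$w(\omega,z)=\begin{cases}\psi(t)/\Gamma'(t),&z=\Gamma(t)\text{ for some }|t|<1,\\0,&\text{otherwise.}\end{cases}$$
Where $\Gamma(-1)<z<\Gamma(1)$, the solution $t$ is a smooth function of $(\omega,z)$, so $w$ is tame there. Where $z\notin\Gamma([-2/3,2/3])$, $w$ vanishes. These two open sets cover $O\times\mathbb R$, so $w$ is tame on $O\times\mathbb R$.

Choose a smooth function $\vartheta$ with compact support in $O$ that equals one on the part of the cube where $\min_{[-1,1]}\Gamma'\ge c_*/2$. Multiply $w$ by $\chi(1-\vartheta(\omega))$ and extend it by zero. The result, still denoted by $w$, is tame everywhere and independent of $K$.

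For every window and every correct guess, $w(\omega,\cdot)$ is the density of the image of $\psi(t)\,dt$ under $\Gamma$. This includes the case $\psi\equiv0$. Fix constants $R$ and $C_w$ such that, for $\omega$ in the cube, $w(\omega,\cdot)$ is supported in $[-R,R]$ and bounded by $C_w/2$.

**The proposal.** Draw $Z$ uniformly from an equally spaced grid in $[-R,R]$, with mesh of order $K^{-S}$ and with a power of two as its number of points. Propose $Y'=A+\tau Z$. Accept it if all of the following occur:

1. the guess is correct;
2. a coin with bias $\lambda_j4^{-ja}2^{pe_j}/\lambda_J$ shows one;
3. a coin with bias $w(\omega,Z)/C_w$ shows one.

The bias in step 2 is at most one by (A.2), and we realize it by comparison with a uniform variable on a grid. For step 3 we use Lemma A.2. Both coins use fresh bits, and both biases are accurate to within $O(K^{-S})$.

The probability of a correct guess cancels the factor $2^{pe_j}$. Since $w$ is uniformly Lipschitz in $z$, averaging over $Z$ gives the corresponding integral up to $O(K^{-S})$. With $\pi_*=(16J'RC_w\lambda_J)^{-1}\asymp1/\log K$, identity (A.4) yields
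$$\mathbb P(\text{accept},\,Y'\le y)=\pi_*K^{-2}\sum_{j,\eta,k}\lambda_j4^{-ja}\int\psi(t)\mathbf 1\{P(\theta,x,c+\tau t)\le y\}\,dt+O(K^{-S}).$$
By Lemma A.1, $P(\theta,x,c+\tau t)$ is within $CK^{-2\gamma}$ of $G(x,c+\tau t)$. The factor multiplying $\pi_*$ therefore lies between $\tilde F(x,y-CK^{-2\gamma})$ and $\tilde F(x,y+CK^{-2\gamma})$. Uniformly in $x$ and in $y\le\infty$, we conclude that
$$\mathbb P(\text{accept},\,Y'\le y)=\pi_*\{\tilde F(x,y)+O(K^{-2\gamma})\}.\tag{A.5}$$

### A.6 Conclusion

Run $C\log^2K$ independent trials in parallel. Output the first accepted proposal, or zero if there is none. For large $C$, the probability that none is accepted is $O(K^{-2\gamma})$. By (A.5), the output has distribution function $\tilde F+O(K^{-2\gamma})$. After truncation, (A.2) and (A.3) give
$$\|F_g-F^\star\|_2\lesssim K^{-\min\{2\gamma,\kappa(L-8)\}}.$$

It remains to check the depth. Once the $O(\log K)$ indicators of the values of $j$ are available, every function of $j$ is digital. So are $c$, $\xi$, $Z$, $P(\theta,\xi,c)$ and $\nabla_xP(\theta,\xi,c)$, as soon as their bits have been produced. Thus $\omega$ and $Y'$ have the form required by operation 2. The schedule is as follows.

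| Layers | Task |
|---|---|
| $1$ | Threshold the noise coordinates to obtain fair bits |
| $2$, $3$ | Form the indicators of $j$, then $c$ |
| $4,\dots,4l+2$ | Obtain $\theta$ by Lemma A.1 |
| $1,\dots,L-7$ (in parallel) | Extract $(D+1)b$ digits of each coordinate of $x$ |
| $L-6$ | Compute $\omega$ and $Y'$ |
| $L-5,\dots,L-2$ | Check the guess and flip the two coins |
| $L-1$ | Form the acceptance bit $I_i$ of trial $i$ |
| $L$ | Form $Y'_i\,\mathbf 1\{I_i-\sum_{i'<i}I_{i'}>0\}$ |

The output is the sum of the last layer. The schedule is valid because $4l+2\le L-7$. Each trial has width $O(K\log K)$ and uses $O(\log K)$ bits. Taking $K$ to be a power of two comparable to a small multiple of $N/\log^3N$ proves the theorem. ∎

## B Proof of Theorem 2

We need the stationary phase bound for a quadratic phase, with a constant that is uniform over all simplices.

**Lemma B.1.** *For every simplex $T\subset\mathbb R^p$ and every complex $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$,*
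$$|I_T(\lambda)|\le C_p|\lambda|^{-p/2},\qquad\text{where }I_T(\lambda)=\int_Te^{-\lambda|x|^2}dx .$$
*The constant $C_p$ depends only on $p$.*

*Proof.* We use induction on $p$, starting from $I_T=1$ when $p=0$. For a facet $F$ of $T$, let $h_F$ be the constant value of $x\cdot n_F$ on $F$, where $n_F$ is the outer unit normal. Define $I_F$ within the hyperplane of $F$, with origin at $h_Fn_F$. The divergence theorem for the field $xe^{-\lambda|x|^2}$ gives
$$pI_T(\lambda)+2\lambda I_T'(\lambda)=\sum_Fh_Fe^{-\lambda h_F^2}I_F(\lambda).$$
Put $\Psi(t)=(\lambda+t)^{p/2}I_T(\lambda+t)$ for $t\ge0$. The last identity, the induction hypothesis and $|\lambda+t|\ge t$ imply
$$|\Psi'(t)|\le\tfrac12C_{p-1}\sum_F|h_F|\,e^{-th_F^2}\,t^{-1/2}.$$
Each summand has integral at most $\sqrt\pi$ over $(0,\infty)$. Also, $|\Psi(t)|\le|\lambda+t|^{p/2}(\pi/t)^{p/2}$, which tends to $\pi^{p/2}$ as $t\to\infty$. Hence $|\Psi(0)|\le\pi^{p/2}+\frac12(p+1)\sqrt\pi\,C_{p-1}$. ∎

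**Lemma B.2.** *For $g\in\mathcal G(L,N,0)$, the cube $[0,1]^p$ can be partitioned, up to a null set, into at most $(CN)^{pL}$ simplices on which $g$ is affine. The constant $C$ depends only on $p$.*

*Proof.* Cut a simplex by $N$ hyperplanes and take the barycentric subdivision of the resulting complex. Its full-dimensional simplices correspond to complete flags of faces. Including the facets, there are at most $N+p+1$ hyperplanes, so the affine hulls in a flag can be chosen in at most $(N+p+1)^p$ ways. Given the hulls, the vertex is determined, and there are at most two choices for each successive face. The subdivision therefore has at most $\{2(N+p+1)\}^p$ simplices.

Start from a triangulation of the cube. On each current simplex, the next hidden layer introduces at most $N$ cutting hyperplanes. Apply the bound once for each layer, and once more with two hyperplanes for the truncation. ∎

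We now prove the theorem. Let $\Pi=(CN)^{pL}$ be the bound in Lemma B.2, and put $\Delta=g(X,U)-|X|^2$. Let $H$ and $H_0$ be the distribution functions of $\Delta$ and $\varepsilon$, and let $\phi$ and $\phi_0$ be their characteristic functions.

Fix the value of $U$. On each simplex from Lemma B.2, completing the square gives $g(x,U)-|x|^2=\text{const}-|x-x_0|^2$ for some $x_0$. Apply Lemma B.1 to the translated simplex with $\lambda=is$, sum over the simplices, and average over $U$. This gives
$$|\phi(s)|\le C_p\,\Pi\,s^{-p/2},\qquad s>0.\tag{B.1}$$

On the other hand, $|\phi_0(s)|$ is a constant multiple of $s^{1/2-a}|J_{a-1/2}(s/2)|$, where $J_\nu$ is the Bessel function. Its standard asymptotic expansion gives
$$|\phi_0(s)|=c_as^{-a}\big\{|\cos(s/2-\pi a/2)|+O(1/s)\big\},\qquad c_a>0.\tag{B.2}$$

We have $H(t)-H_0(t)=\mathbb E\,(F_g-F^\star)(X,t+|X|^2)$. Jensen's inequality and Plancherel's identity therefore yield
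$$\|F_g-F^\star\|_2^2\ge\int(H-H_0)^2\,dt=\frac1\pi\int_0^\infty\frac{|\phi(s)-\phi_0(s)|^2}{s^2}\,ds .$$
Restrict the integral to $s\ge\Omega$ and use $|\phi-\phi_0|^2\ge\frac12|\phi_0|^2-|\phi|^2$. For large $\Omega$, (B.1) and (B.2) give
$$\|F_g-F^\star\|_2^2\ge c\,\Omega^{-2a-1}-C'\Pi^2\,\Omega^{-p-1}.$$
Take $\Omega=C''\Pi^{2/(p-2a)}$, with $C''$ so large that the second term is at most half of the first. Then
$$\|F_g-F^\star\|_2\ge c'\,\Pi^{-(2a+1)/(p-2a)}=c'(CN)^{-\kappa L}.$$
All constants depend only on $(p,a)$, and enlarging $C$ absorbs $c'$. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Proposition 1

Put $z=(x,u)$. In the first $L-1$ layers, apply Lemma A.1 to $G$ at $z$. In parallel, extract $(L-1)b$ binary digits of each coordinate of $z$, and call the resulting point $\xi$. The last layer computes
$$P(\theta,\xi)+\nabla_zP(\theta,\xi)\cdot(z-\xi)=G(z)+O(K^{-2(L-1)}+K^{-2\gamma})$$
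by operation 2. Since $F^\star$ is Lipschitz in $y$, the same bound holds for $|F_g-F^\star|$. The width is $O(K\log K)$.

For the lower bound, take $G(x,\alpha)=\sqrt{1+\alpha}$ on $[0,1]$, extended smoothly. Then $F^\star(x,y)=y^2-1$ on $[1,\sqrt2]$. For each $x$, the map $g(x,\cdot)$ has $O(N^L)$ affine pieces, and hence so does $F_g(x,\cdot)$. On an interval of length $h$, the squared $L_2$ distance from $y^2$ to the affine functions is $h^5/180$. Summing over the pieces and using convexity gives $\|F_g-F^\star\|_2^2\gtrsim N^{-4L}$. ∎

### C.2 Proof of Proposition 2

Let $f$ be the density, with $0<c_1\le f\le c_2$. Choose a smooth function $\iota:\mathbb R\to(0,3c_2)$ that equals the identity on $[c_1/2,2c_2]$.

In one trial, draw $Z$ uniformly from a dyadic grid in $[0,1)$ with mesh of order $K^{-2\gamma}$. Apply Lemma A.1 to $f$ at $(x,Z)$. Then apply Lemma A.2, with $S=2\gamma$, to the positive smooth function $\iota(P(\theta,x,Z))/(6c_2)$, and accept $Z$ if the coin shows one. Given $Z$, the acceptance probability is $f(x,Z)/(6c_2)+O(K^{-2\gamma})$.

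Since $f$ is Lipschitz, the first accepted proposal among $C\log K$ trials has distribution function $F^\star+O(K^{-2\gamma})$. The depth is $4l+5$, which can be padded to $L$. The width and the number of bits are within the bounds of Appendix A. ∎

### C.3 Proof of Corollary 2

The oracle inequality of CFG assumes bounded weights. We follow their decomposition but use the pseudo-dimension in place of that assumption. Three published facts are needed.

1. ReLU networks with $W$ weights and $L$ layers have pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). For our class this gives a bound $V\asymp N^2\log N$.
2. A uniformly bounded class of pseudo-dimension at most $V$ has $L_2(Q)$ covering numbers at most $(C/\epsilon)^{2V}$, for all probability measures $Q$ and all $\epsilon<1$ (Haussler, 1995).
3. If a uniformly bounded class has such covering numbers and satisfies $\mathbb Pf^2\lesssim\mathbb Pf$, then $\mathbb E\sup_f(\mathbb Pf-2\mathbb P_nf)\lesssim V\log n/n$. This follows from Bartlett, Bousquet and Mendelson (2005, Theorem 3.3), with the fixed point bounded as in their Corollary 3.7.

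Here $\mathbb P$ and $\mathbb P_n$ denote population and sample averages. The loss without simulation error is
$$\ell_g(x,y)=2\mathbb E|g(x,U)-y|-\mathbb E|g(x,U)-g(x,U')|=2\int\big(F_g(x,t)-\mathbf 1\{y\le t\}\big)^2dt .$$
Define $\ell^\star$ by the last expression with $F^\star$ in place of $F_g$, and put $f_g=\ell_g-\ell^\star$. Then $\mathbb Pf_g=2\|F_g-F^\star\|_2^2$. Also $|f_g|\le4\int_{-M}^M|F_g-F^\star|\,dt$, so $\mathbb Pf_g^2\le16M\,\mathbb Pf_g$.

Finally, $|f_g-f_h|\le4\,\mathbb E|g(x,U)-h(x,U)|$. Applying fact 2 to product measures in $(x,u)$ shows that $\{f_g\}$ has the covering numbers required in fact 3.

For the simulation error, condition on the data. By Hoeffding's representation of a $U$-statistic, $\mathsf R_{n,m}(g)$ is an average, over permutations, of means of $nm_1\lfloor m_2/2\rfloor$ independent terms of the form
$$|g(X_i,U)-Y_i|+|g(X_i,U')-Y_i|-|g(X_i,U)-g(X_i,U')|.$$
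Each such mean has expectation $\mathbb P_n\ell_g$, and each term is Lipschitz in the two values of $g$. Jensen's inequality, symmetrization and Dudley's entropy bound with fact 2 give
$$\mathbb E\sup_g|\mathsf R_{n,m}(g)-\mathbb P_n\ell_g|\lesssim\sqrt{V/(nm_1m_2)}.$$

For every fixed $g$ in the class, the definition of $\hat g$ implies
$$\mathbb Pf_{\hat g}\le2\mathbb P_nf_g+\sup_h(\mathbb Pf_h-2\mathbb P_nf_h)+4\sup_h|\mathsf R_{n,m}(h)-\mathbb P_n\ell_h|+2\delta_{\rm opt}.$$
Taking expectations, we obtain
$$\mathbb E\|F_{\hat g}-F^\star\|_2^2\lesssim\inf_g\|F_g-F^\star\|_2^2+\frac{V\log n}n+\sqrt{\frac V{nm_1m_2}}+\delta_{\rm opt}.$$
By Theorem 1 and the choices of $N$ and $m_1m_2$, each of the first three terms is $O\big(n^{-2\bar\gamma/(2\bar\gamma+1)}\log^8n\big)$. ∎
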